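# Optimal Cancellation of Regrets in Black-Box Tests of Feature Relevance over Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box test of feature relevance compares the held-out losses of a full and a reduced learner. Its bias is the difference of their regrets, and the rate $n^{-\gamma}$ of this difference decides how the data may be split. Existing analyses bound the two regrets separately. In this article, we ask how closely they can be made to cancel. We consider bounded outcomes, clipped predictions, smooth Bregman losses (including squared loss and binary cross-entropy), $s$-Hölder regression functions on $[0,1]^d$, and an unknown feature density bounded above and below. The supremum of the uniformly attainable exponents is
$$\min\Big\{\frac{2s}{d},\ \frac{4s+d}{4s+2d}\Big\}.$$
This always exceeds the regret exponent $2s/(2s+d)$. For $s>d/4$ it also exceeds the minimax testing exponent $4s/(4s+d)$. We determine the entire trade-off between the exponents of cancellation and prediction. It is attained by post-processing a black-box learner so that its regret is close to a prescribed number. For $s>d/4$ and nondegenerate noise, the resulting one-split test needs no data perturbation and comes arbitrarily close to the optimal detection exponent.

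## I. Introduction

A common way to decide whether a group of features matters is to train a model with and without the group, and then compare the two fits on held-out data. Dai, Shen, and Pan [1] turn this comparison into a significance test. Let $\hat f$ and $\hat g$ be the full and reduced fits from $n$ estimation samples, let $f^*$ and $g^*$ be the corresponding optimal predictors, and let $R$ be the risk. The target is $\theta=R(g^*)-R(f^*)$, and the null hypothesis is $\theta=0$. The comparison is biased by the *differenced regret*
$$D_n=\mathrm{Reg}(\hat f)-\mathrm{Reg}(\hat g)=R(\hat f)-R(\hat g)+\theta,\tag{1}$$
where $\mathrm{Reg}(\hat f)=R(\hat f)-R(f^*)$ and $\mathrm{Reg}(\hat g)=R(\hat g)-R(g^*)$.

Assumption A of [1] requires $D_n=O_p(n^{-\gamma})$, and the test may then use $m=o(n^{2\gamma})$ inference samples. Although the assumption concerns a difference, it is justified there by bounding the larger regret. How large can $\gamma$ be when the learners are designed so that their regrets cancel?

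### A. Existing methods and their limitations

The related work falls into two groups. Throughout, $\beta=s/d$.

The first group studies feature relevance. Loss comparisons are analyzed under rate conditions on each learner [1]–[3], which give at most $\gamma=2\beta/(2\beta+1)$ over a Hölder class. Paillard et al. [4] identify the differenced regret as the dominant error and propose ensembling. Some restriction on the distribution is unavoidable [5], [6]. Other methods change the statistic. Floodgate [7] uses a known conditional feature distribution. The projected covariance measure [8] detects $\theta\gg n^{-4\beta/(4\beta+1)}$ for squared loss, under conditions that include a smooth conditional feature density.

The second group studies second-order corrections. Robins and van der Vaart [9] estimate the squared error of a given estimator to precision $n^{-4\beta/(4\beta+1)}$. The same order appears in the remainder of the double cross-fit estimators of Newey and Robins [10]; see [11], [12] for unequal tuning and other smoothers. It is also the squared minimax separation for testing [13], so it looks like a barrier. Nonsmooth feature densities are treated by higher-order influence functions in [14].

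**Limitations of existing works.** (i) Separate regret bounds ignore cancellation. (ii) Lower bounds for estimating $\theta$ say nothing about $D_n$ below the scale $n^{-1/2}$, because the risks in (1) are themselves unknown. (iii) To our knowledge, neither the best exponent in Assumption A nor its cost in prediction has been determined.

### B. Our contributions

Under Conditions 1–3 below, we obtain the following results.

- We find the optimal exponent for every polynomial regret budget larger than the minimax regret (Theorem 1). For $\beta>1/4$ the apparent barrier $4\beta/(4\beta+1)$ can be passed, but only by learners that predict suboptimally.
- We give a wrapper that brings the regret of a black-box learner close to a prescribed value (Theorem 2). The full and reduced learners are trained separately. The feature density need not be known or continuous.
- We determine the exponent of the largest inference subset for which the perturbed one-split statistic remains a pivot (Theorem 3). For $\beta>1/4$ and nondegenerate noise, we obtain an unperturbed one-split test with nearly optimal power (Theorem 4).

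Section II states the optimal exponent, Section III constructs the learners, and Section IV treats sample splitting and testing errors. The proofs are in the Appendix.

## II. The optimal exponent

Let $X\in[0,1]^d$ and $Y\in[0,1]$. The hypothesized features are indexed by $\mathcal S$, with $1\le|\mathcal S|<d$. Masking them by a constant is equivalent to observing only $Z=X_{\mathcal S^c}$.

**Condition 1** (Loss). For predictions $a$ in an open interval $I\supseteq(0,1)$,
$$l(a,y)=T_a(y)+c(y),\qquad T_a(y)=H(a)+H'(a)(y-a),$$
where $H\in C^\infty(I)$, $H''<0$, and $c$ is bounded.

Squared loss has $H(a)=-a^2$, and for cross-entropy $H$ is the binary entropy. Under Condition 1, $f^*=\mathbb E(Y\mid X)$, $g^*=\mathbb E(Y\mid Z)$, and
$$\mathrm{Reg}(f)=\int\{T_f(f^*)-H(f^*)\}\,dP.\tag{2}$$

**Condition 2** (Distribution). For fixed $s>0$ and $B\ge4$, the density of $X$ lies in $[1/B,B]$. The functions $f^*$ and $g^*$ take values in $[1/B,1-1/B]$ and have $s$-Hölder norm at most $B$.

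Here the norm is the maximum of the sup-norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. We write $\mathcal P$ for this family of distributions.

**Condition 3** (Learners). Learners may be randomized. Their predictions lie in an arbitrary fixed compact interval $K\subset I$ whose interior contains $[1/B,1-1/B]$.

In particular, $\mathrm{Reg}(f)\asymp\|f-f^*\|_2^2$. All stochastic orders and limits are uniform over $\mathcal P$, or over a stated subfamily. Uniformity includes the alternatives; under the null alone, the useless choice $\hat f=\hat g$ gives $D_n=0$.

Let $\gamma^*(\tau)$ be the supremum of all $\gamma$ for which some pair of learners, possibly trained jointly, has both regrets $O_p(n^{-\tau})$ and $D_n=O_p(n^{-\gamma})$. The case $\tau=0$ imposes no accuracy requirement.

**Theorem 1** (Optimal cancellation). *Under Conditions 1–3, for $0\le\tau<2\beta/(2\beta+1)$,*
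$$\gamma^*(\tau)=\min\Big\{2\beta,\ \frac{4\beta+1}{4\beta+2},\ \max\Big(\frac{4\beta}{4\beta+1},\,2\beta(1-\tau)\Big)\Big\}.\tag{3}$$
*Moreover, if $0<\tau<\gamma<\gamma^*(\tau)$, there are separately trained learners whose regrets both equal $n^{-\tau}+O_p(n^{-\gamma})$.*

Theorem 1 gives $\gamma^*(0)=\min\{2\beta,(4\beta+1)/(4\beta+2)\}$, with a change of regime at $\beta=1/\sqrt8$. The second exponent is familiar as that of the random fluctuation of the integrated squared error of an optimally tuned kernel estimator [15].

For $\beta>1/4$, the exponent $4\beta/(4\beta+1)$ can be exceeded exactly when $\tau<(4\beta-1)/(4\beta+1)$. For $\beta\ge1/4$ the lower bounds use only the uniform design, so they persist when the feature distribution is known. Table I lists some values.

**Table I.** Exponents available in Assumption A.

| $s/d$ | $1/5$ | $1/3$ | $1/2$ | $1$ |
|---|---|---|---|---|
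| Separate regret bounds | $2/7$ | $2/5$ | $1/2$ | $2/3$ |
| Cancellation with nearly minimax prediction | $2/5$ | $4/7$ | $2/3$ | $4/5$ |
| Optimal cancellation, $\gamma^*(0)$ | $2/5$ | $2/3$ | $3/4$ | $5/6$ |

## III. The proposed learners

### A. Role of overfitting

Consider squared loss first. Let $f_0$ be an accurate fit, and let $\tilde f$ be an independent, overfitted, nearly unbiased one. For a target regret $r$, predict
$$\frac{f_0+\tilde f}{2}\pm\sqrt{r-\frac{(f_0-\tilde f)^2}{4}}$$
with a random sign. Averaged over the sign, the squared error is exactly
$$r+(f_0-f^*)(\tilde f-f^*).$$
This is a form of the ambiguity decomposition [16], and the product is the double cross-fit remainder [10]. Its integral is small, because the noise of $\tilde f$ averages out and is multiplied by the small error of $f_0$.

This also explains why the testing rate is no barrier. An undetectable change in $f^*$ shifts the optimal risk. It shifts the risk of an overfitted learner as well, and the two shifts can be made to agree.

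For a general loss, (2) evaluates a *tangent* of $H$ at $f^*$. A *secant* of $H$ through $f_0$ and $f^*$, raised by $r$, would give regret exactly $r$. We estimate the slope of this secant by a Taylor expansion, in the spirit of [17]. We then write the raised line as the average of two tangents.

### B. A wrapper with prescribed regret

Choose $\tau>0$, $\kappa\in[1/(2\beta+1),1)$, and integers $q\ge s$ and $L$ such that
$$L\min\{(1-\kappa)/2,\ \kappa\min(s,1)/d\}>1.\tag{4}$$
Put
$$r=n^{-\tau},\qquad k=\lceil n^{\kappa/d}\rceil^d,\qquad u=\sqrt{k/n}\,\log^5n.$$
Divide $[0,1]^d$ into $k$ equal cubes. Let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $j$ on each cube. Divide the estimation subset into three folds of size $\lfloor n/3\rfloor$.

*Step 1 (Black-box fit).* Fit $f_{\rm bb}$ on the first fold.

*Step 2 (Local fits).* From the second fold, compute $\tilde f_0\in\mathcal V_q$ and $\tilde f_1,\dots,\tilde f_L\in\mathcal V_{qL}$ as follows. On each cube, let $\psi$ be a rescaled copy of a fixed polynomial basis of the required degree, orthonormal for the uniform probability measure. Let $M=\sup|\psi|^2$. Starting from $w=0$, perform $J=\lceil\log^2n\rceil$ updates
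$$w\leftarrow w+M^{-1}\psi(X)\{Y-\psi(X)^\top w\},$$
each on the next unused observation in the cube. Repeat this $J'=\lfloor n/(k\log^3n)\rfloor$ times, and average the resulting polynomials $\psi^\top w$.

*Step 3 (Repair).* Let $\check f$ be the Lebesgue $L_2$-projection of $f_{\rm bb}$ on $\mathcal V_q$. On each cube $Q$, put $f_0=\check f$ if $\sup_Q|\check f-\tilde f_0|\le2u$, and put $f_0=\tilde f_0$ otherwise.

*Step 4 (Secant slope).* Compute
$$\hat S=\sum_{j=0}^L\frac{H^{(j+1)}(f_0)}{(j+1)!}\prod_{i=1}^j(\tilde f_i-f_0).$$

*Step 5 (Target line).* In the *secant scheme*, put $(\lambda,h)=(\hat S,r)$. In the *tangent scheme*, put $(\lambda,h)=(H'(f_0),r-\hat E)$, where $\hat E$ is the average of $\{H'(f_0)-\hat S\}(Y-f_0)$ over the third fold.

*Step 6 (Random signs).* Define $G$ by $G(H'(a))=H(a)-aH'(a)$. At each $x$, solve
$$\tfrac12\{G(\lambda+t)+G(\lambda-t)\}=H(f_0)-\lambda f_0+h\tag{5}$$
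for $t\ge0$. Let $\xi(x)$ take independent uniform signs on $n^2$ equal slabs of $[0,1]^d$. Return
$$\hat f=(H')^{-1}(\lambda+\xi t).$$
If any step is undefined or the output leaves $K$, return the constant $1/2$.

The reduced learner applies the same steps to $(Z,Y)$, in dimension $d-|\mathcal S|$ and with independent signs.

**Theorem 2** (Prescribed regret). *Assume Conditions 1–3. Suppose that $\mathrm{Reg}(f_{\rm bb})=O_p(n^{-\gamma_0})$ on a subfamily of $\mathcal P$, where $0\le\gamma_0\le1$. Then, on that subfamily,*
$$\mathrm{Reg}(\hat f)=n^{-\tau}+O_p(n^{-\gamma})$$
*in each of the following cases:*

*(i) the secant scheme, with $\tau<1-\kappa$ and $\gamma<\min\{(1+\gamma_0)/2,\,2\beta\kappa\}$;*

*(ii) the tangent scheme, with $\tau<\gamma_0$ and $\tau<\gamma<\min\{(1+\gamma_0)/2,\,2\beta\kappa,\,1-\kappa/2\}$.*

Taking $\kappa$ near one, the secant scheme converts a regret exponent $\gamma_0$ into any cancellation exponent below $\min\{(1+\gamma_0)/2,2\beta\}$. It uses neither $\gamma_0$ nor $B$, and it needs only upper and lower bounds on $s$.

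## IV. Sample splitting and Type I/II errors

On $m$ inference samples, let
$$\Delta_j=l(\hat f(X_j),Y_j)-l(\hat g(Z_j),Y_j)+\rho\varepsilon_j,$$
where the $\varepsilon_j$ are independent standard normal perturbations. Let $\bar\Delta$ and $\hat\sigma$ be the sample mean and standard deviation of the $\Delta_j$, and put
$$\Lambda(\theta)=\sqrt m\,(\bar\Delta+\theta)/\hat\sigma.$$
The one-split test of [1] has p-value $\Phi(\Lambda(0))$. Normality of $\Lambda(\theta)$ at the true $\theta$ yields both its level and confidence intervals for $\theta$.

**Theorem 3** (Optimal splitting condition). *Assume Conditions 1–3. Fix $\rho>0$ and $\mu>0$, and let $m=\lceil n^\mu\rceil$. If $\mu<2\gamma^*(0)$, some pair of consistent learners gives $\Lambda(\theta)\xrightarrow{d}N(0,1)$ uniformly over $\mathcal P$. If $\mu>2\gamma^*(0)$, no pair of learners gives even $\Lambda(\theta)=O_p(1)$ uniformly.*

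For $s>d/4$ and total sample size $N$, the smallest estimation subset permitting such a pivot therefore has size
$$N^{\max\{d/(4s),\ (2s+d)/(4s+d)\}+o(1)}.$$
When $s=d/2$, for example, separate regret bounds require almost all of the data for estimation, whereas $N^{2/3+\epsilon}$ samples suffice.

The random signs in Step 6 also keep the variance from degenerating, so the perturbation can be dropped.

**Theorem 4** (One-split test without perturbation). *Assume Conditions 1–3 and $\mathrm{Var}(Y\mid X)\ge B^{-2}$, which is automatic for binary $Y$. Use $\rho=0$ and the learners constructed for Theorem 1, with $0<\tau<\gamma<\gamma^*(\tau)$. If $n^\tau\ll m\ll n^{2\gamma-\tau}$, then $\Lambda(\theta)\xrightarrow{d}N(0,1)$ uniformly, and the Type II error tends to zero whenever $\theta\gg(mn^\tau)^{-1/2}$.*

*In particular, let $\beta>1/4$ and $m=n$. For each $\eta<4\beta/(4\beta+1)$, the test can be tuned to have asymptotic level $\alpha$ and uniform power tending to one over $\theta\ge n^{-\eta}$. For $\eta>4\beta/(4\beta+1)$, every test of asymptotic level $\alpha$ has worst-case power at most $\alpha+o(1)$ over $\theta\ge n^{-\eta}$.*

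## V. Conclusions

Over Hölder classes and for smooth Bregman losses, the differenced regret has its own minimax exponent, strictly larger than that of the regret.

**Strengths.** (i) The upper and lower exponents match for every $s$ and $d$. (ii) No smoothness of the feature density is required. (iii) Only the learners change; the test statistic is that of [1].

**Limitations.** (i) The results identify exponents and leave subpolynomial factors open. (ii) The lower bounds concern uniform guarantees and clipped predictions. (iii) Nonsmooth losses and vector outcomes are not covered. (iv) The construction is tuned for asymptotics, and we report no numerical experiments.

## Appendix

Constants $c,C>0$ do not depend on $n$ or $P$, and $n$ is taken sufficiently large.

### A. Proof of Theorem 2

Extend the second fold to an infinite i.i.d. sequence. Step 2 uses $O(n/(k\log n))$ observations per cube, whereas the actual fold has expected count at least $cn/k$ in each cube. By the Chernoff and union bounds, the extension is unused with probability tending to one. We may therefore analyze the extended procedure, in which the local fits are independent across cubes and across copies.

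The first lemma rests on the linear mean recursion of constant-step least squares; see [18].

**Lemma A.1** (Local fits). *Let $\tilde f$ be a local fit, and let $\Pi$ be the $L_2(P)$-projection on its polynomial space. Then*
$$\|\mathbb E\tilde f-\Pi f^*\|_\infty\le 1/n,\qquad\|\Pi f^*-f^*\|_\infty\le Ck^{-\beta},\qquad\sup_x\mathrm{Var}\,\tilde f(x)\le u^2.$$
*Moreover, $\|\tilde f-f^*\|_\infty\le u$ with probability tending to one.*

*Proof.* On a cube $Q$, the matrix $\Sigma=\mathbb E(\psi\psi^\top\mid X\in Q)$ has eigenvalues in $[B^{-2},M]$. Hence $\Pi$ is bounded in sup-norm. It reproduces the Taylor polynomial of $f^*$, whose error is $O(k^{-\beta})$. This proves the second bound.

On $Q$ we have $\Pi f^*=\psi^\top w^*$, where $w^*=\Sigma^{-1}\mathbb E(\psi Y\mid X\in Q)$ is bounded. After $J$ updates,
$$\mathbb Ew-w^*=-(\mathrm{Id}-\Sigma/M)^Jw^*=o(1/n),$$
which proves the first bound.

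Each matrix $\mathrm{Id}-\psi\psi^\top/M$ has norm at most one, so $|w|\le J$. Thus $\mathrm{Var}\,\tilde f(x)\le MJ^2/J'\le u^2$. Hoeffding's inequality and a union bound over cubes and coordinates give
$$\|\tilde f-\mathbb E\tilde f\|_\infty=O_p\big(J\sqrt{\log n/J'}\big)=o_p(u).$$
Finally, $k^{-\beta}\le\sqrt{k/n}=o(u)$. ∎

Condition on $f_{\rm bb}$ and $\tilde f_0$, and work on the event $\|\tilde f_0-f^*\|_\infty\le u$. Write $e=f^*-f_0$ and $e_Q=\sup_Q|e|$. Step 3 gives $e_Q\le3u$.

If Step 3 replaces $\check f$ on $Q$, then $\sup_Q|\check f-f^*|>u\ge e_Q$. In either case, therefore,
$$e_Q^2\le\sup_Q|\check f-f^*|^2\le Ck\int_Q(f_{\rm bb}-f^*)^2dx+Ck^{-2\beta}.$$
The last inequality follows by projecting $f_{\rm bb}-f^*$ and $f^*$ separately. Summing over cubes,
$$k^{-1}\sum_Qe_Q^2\le C\{\mathrm{Reg}(f_{\rm bb})+k^{-2\beta}\}.\tag{6}$$

**Lemma A.2** (Secant error). *For every $\gamma<\min\{(1+\gamma_0)/2,2\beta\kappa\}$,*
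$$A_n:=\int\{H(f_0)+\hat Se-H(f^*)\}\,dP=O_p(n^{-\gamma}).$$

*Proof.* Let $S(a,b)=\sum_{j=0}^LH^{(j+1)}(a)(b-a)^j/(j+1)!$ and $\zeta=u+k^{-\min(s,1)/d}$. By (4), $\zeta^L=o(1/n)$. Taylor's theorem gives
$$A_n=\int\{\hat S-S(f_0,f^*)\}e\,dP+O(1/n).$$

*Variance.* Lemma A.1 gives $\mathbb E(\tilde f_i-f_0)^2\le Cu^2$ pointwise. By independence of the copies, $\mathrm{Var}\,\hat S(x)\le Cu^2$. Independence across cubes and (6) then give
$$\mathrm{Var}(A_n)\le Cu^2\sum_QP(Q)^2e_Q^2\le\frac{C\log^{10}n}{n}\{\mathrm{Reg}(f_{\rm bb})+k^{-2\beta}\}.\tag{7}$$

*Mean.* By independence, $\mathbb E\hat S=S(f_0,\mathbb E\tilde f_1)$. Put $W(a,b)=(b-a)\,\partial_bS(a,b)$. Expanding $S$ in its second argument and using Lemma A.1,
$$\mathbb EA_n=\int W(f_0,f^*)(\Pi f^*-f^*)\,dP+O(k^{-2\beta}+1/n),$$
where $\Pi$ projects on $\mathcal V_{qL}$.

On a cube $Q$ with center $x_Q$, let $p_Q$ be the Taylor polynomial of $f^*$. Both $f_0$ and $p_Q$ have degree at most $q$ and lie within $C\zeta$ of $f^*(x_Q)$. Let $W_L$ be the degree-$L$ Taylor polynomial of $W$ at $(f^*(x_Q),f^*(x_Q))$. Then, on $Q$,
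$$W(f_0,f^*)=W_L(f_0,p_Q)+O(k^{-\beta}+1/n).$$
The first term is a polynomial of degree at most $qL$, so it is orthogonal to $\Pi f^*-f^*$. Hence $\mathbb EA_n=O(k^{-2\beta}+1/n)$.

Combine this with (7), Chebyshev's inequality, and $k^{-\beta}n^{-1/2}\le k^{-2\beta}+1/n$. ∎

With probability tending to one, all the local fits are within $u$ of $f^*$. On this event $\|\hat S-H'(f_0)\|_\infty\le Cu$.

In the tangent scheme, given the first two folds, the summands of $\hat E$ are $O(u)$ and have mean $\mathrm{Reg}(f_0)-A_n$. Therefore
$$\hat E=\mathrm{Reg}(f_0)-A_n+O_p(u/\sqrt n)=\mathrm{Reg}(f_0)+O_p(n^{-\gamma}).\tag{8}$$
By (6) and the conditions in (ii), $\hat E=o_p(r)$. In the secant scheme, $u^2=o(r)$. Thus, writing $\lambda_0=H'(f_0)$, both schemes satisfy
$$h=r\{1+o_p(1)\},\qquad\|\lambda-\lambda_0\|_\infty^2=o_p(r).$$

Next we solve (5). At $H'(a)$ we have $G'=-a$ and $G''=-1/H''(a)>0$. Equation (5) is equivalent to
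$$\tfrac12\{G(\lambda+t)+G(\lambda-t)\}-G(\lambda)=h-\{G(\lambda)-G(\lambda_0)-G'(\lambda_0)(\lambda-\lambda_0)\}.$$
The right side is $r\{1+o_p(1)\}$, uniformly in $x$. The left side is continuous, strictly increasing in $t\ge0$, and of order $t^2$ near zero. With probability tending to one, there is consequently a unique solution, it satisfies
$$cr\le t(x)^2\le Cr\quad\text{for all }x,\tag{9}$$
and $\hat f$ takes values in $K$ for every choice of signs.

Since $T_a(y)=H'(a)y+G(H'(a))$, equation (5) gives
$$T_{\hat f}(f^*)=H(f_0)+\lambda e+h+\xi v,$$
where $v$ is bounded and independent of $\xi$. Each slab has probability at most $B/n^2$. For any such $v$, a variance calculation therefore gives
$$\int\xi v\,dP=O_p(1/n).\tag{10}$$
By (2), the secant scheme has regret $r+A_n+O_p(1/n)$. The tangent scheme has regret $r+\mathrm{Reg}(f_0)-\hat E+O_p(1/n)$. Lemma A.2 and (8) complete the proof. ∎

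### B. Proof of Theorem 1

**Attainability.** Let $\tau>0$. As the black box, take a local fit with $\kappa=1/(2\beta+1)$, clipped to $K$. By Lemma A.1, every $\gamma_0<2\beta/(2\beta+1)$ is available. Hence $(1+\gamma_0)/2$ can be taken arbitrarily close to $(4\beta+1)/(4\beta+2)$.

The secant scheme with $\kappa\uparrow1-\tau$ attains every exponent below
$$\min\Big\{\frac{4\beta+1}{4\beta+2},\,2\beta(1-\tau)\Big\}.$$
The tangent scheme with $\kappa\uparrow\min\{1,2/(4\beta+1)\}$ attains every exponent below
$$\min\Big\{2\beta,\frac{4\beta}{4\beta+1}\Big\},$$
a number exceeding $\tau$. Both limiting values of $\kappa$ exceed $1/(2\beta+1)$, as required.

The larger of these two exponents is the right side of (3). It is nondecreasing in $\beta$, so the reduced learner, which works in lower dimension, does at least as well. Subtracting the two regrets gives the claim. The case $\tau=0$ follows by letting $\tau\downarrow0$.

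**Construction for the lower bounds.** Suppose that both regrets are $O_p(n^{-\tau})$ and that $D_n=O_p(n^{-\gamma})$. Relabel the coordinates so that $1\in\mathcal S$ and $d\notin\mathcal S$.

Fix a nonzero smooth function $\phi$ with $|\phi|\le1$ that is compactly supported in $(0,1)^{d-1}\times(0,1/2)$ and odd under $x_1\mapsto1-x_1$. For a partition into $k$ equal cubes, let $\phi_j$ be its rescaled copy on cube $j$. Put $\delta=c_0k^{-\beta}$. For a sufficiently small $c_0\le1/8$, the functions
$$f_\omega=\tfrac12+\delta\sum_j\omega_j\phi_j,\qquad|\omega_j|\le2,$$
meet the range and smoothness requirements of Condition 2.

Let $P_\omega$ have uniform features and Bernoulli outcomes with mean $f_\omega$. By oddness, $g^*=1/2$. For $\omega\in\{-1,0,1\}^k$, equation (1) becomes
$$D_n=D^0+\sum_j(\delta b_j\omega_j+\vartheta\omega_j^2),\tag{11}$$
where
$$D^0=\int\{T_{\hat f}(\tfrac12)-T_{\hat g}(\tfrac12)\}dx,\qquad b_j=\int\phi_j\{H'(\hat f)-H'(\tfrac12)\}dx,$$
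$$\vartheta=k^{-1}\int\{H(\tfrac12)-H(\tfrac12+\delta\phi)\}dx\asymp\delta^2/k.$$
The fit $\hat g$ does not enter $b_j$, because it does not depend on $x_1$. Both $D^0$ and $b$ are statistics. Below, "data" includes the learners' random seeds.

**First bound: $\gamma\le(4\beta+1)/(4\beta+2)$.** We use the Kolmogorov–Rogozin inequality [19]. It states that, for independent $V_j$, $0<\ell\le\ell'$, and an absolute constant $C$,
$$\sup_x\mathbb P\Big(\sum_jV_j\in[x,x+\ell']\Big)\le C\frac{\ell'}{\ell}\Big[\sum_j\Big\{1-\sup_x\mathbb P(V_j\in[x,x+\ell])\Big\}\Big]^{-1/2}.$$

Take $k=\lceil n^{1/(d(2\beta+1))}\rceil^d$, and draw the $\omega_j$ independently and uniformly from $\{-1,0,1\}$. They remain independent given the data. Let $\pi_j$ be the smallest of the three posterior probabilities of $\omega_j$.

Condition on the design. Let $n_j$ be the number of points in cube $j$, and let $p_-,p_0,p_+$ be the three laws of their labels. At least $k/2$ cubes have $n_j\le2n/k$. For these, Pinsker's inequality gives $\mathrm{TV}(p_\pm,p_0)\le\sqrt{2n_j}\,\delta\le1/4$, so
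$$\mathbb E\pi_j=\tfrac13\sum\min(p_-,p_0,p_+)\ge\tfrac16.$$
Given the design, the $\pi_j$ are independent and bounded. Hence $\sum_j\pi_j\ge k/24$ with probability tending to one.

The $j$th summand in (11) is zero at $\omega_j=0$ and at least $\vartheta$ at one of $\omega_j=\pm1$. Any interval of length $\vartheta/2$ therefore contains it with posterior probability at most $1-\pi_j$. For each fixed $\epsilon>0$, the inequality above gives
$$\mathbb P(|D_n|\le\epsilon\vartheta\sqrt k)\le C\epsilon+o(1).$$
Since $\vartheta\sqrt k\asymp n^{-(4\beta+1)/(4\beta+2)}$, the first bound follows.

**Second bound: $\gamma\le\gamma_2:=\max\{4\beta/(4\beta+1),\,2\beta(1-\tau)\}$.** Suppose otherwise. Take $k\asymp n^\kappa$ with $\gamma_2<2\beta\kappa<\gamma$; here $\kappa$ may exceed one. The first bound gives $\gamma<1$, so
$$n^2\delta^4/k\to0,\qquad n^{1-\tau}/k\to0,\qquad n\delta^2\to\infty,\qquad n^{-\gamma}=o(\delta^2).$$

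Draw $\omega$ uniformly from $\{-1,1\}^k$, and let $\bar P$ be the resulting law of the data. With $\omega'$ an independent copy of $\omega$,
$$1+\chi^2(\bar P,P_0^n)=\mathbb E\Big(1+\frac{4\delta^2\|\phi\|_2^2}{k}\,\omega^\top\omega'\Big)^n\le\exp(8n^2\delta^4/k)\to1.\tag{12}$$
Under $P_0$ we have $D^0=D_n=o_p(\delta^2)$. By the Cauchy–Schwarz inequality, we also have
$$|b|^2\le k^{-1}\int\{H'(\hat f)-H'(\tfrac12)\}^2dx=O_p(n^{-\tau}/k).$$
These statements concern statistics, so by (12) they hold under $\bar P$ as well.

Let $\bar\omega$ be the posterior mean of $\omega$. Given the design,
$$\mathbb E\bar\omega_j^2=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+,p_-)\le Cn_j\delta^2.$$
Thus $|\bar\omega|^2=O_p(n\delta^2)$. Posterior independence gives
$$\mathbb E\{(b^\top\omega)^2\mid\text{data}\}\le|b|^2(1+|\bar\omega|^2)=O_p(n^{1-\tau}\delta^2/k)=o_p(\delta^2).$$
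By (11), $D_n=k\vartheta+o_p(\delta^2)$, where $k\vartheta\asymp\delta^2$. This contradicts $D_n=O_p(n^{-\gamma})$.

**Third bound: $\gamma\le2\beta$.** For $\beta\ge1/4$, this follows from the second bound. For $\beta<1/4$, we reduce to estimating $\theta$ and use moment matching, as in [20], [21]. The exponent $2\beta$ for rough designs is anticipated in [14], and we make no priority claim for this step.

Suppose that $\gamma>2\beta$. Choose $\epsilon>0$ with $2\beta(1+\epsilon)<\min(\gamma,1/2)$, and take $k\asymp n^{1+\epsilon}$. Averaging the loss difference over $n$ further samples estimates $\theta$ with error
$$O_p(n^{-\gamma}+n^{-1/2})=o_p(\delta^2).\tag{13}$$

For $t_j\in[1/2,3/2]$, let the density $p$ equal $t_j$ on the lower half of cube $j$ in coordinate $d$, and $2-t_j$ on its upper half. Let $Y$ be Bernoulli with mean $f^*=\frac12+\delta\sum_j\phi_j/t_j$. Then $p(f^*-\frac12)=\delta\sum_j\phi_j$, so $g^*=1/2$ and the law belongs to $\mathcal P$. Moreover,
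$$\theta=c_1\delta^2k^{-1}\sum_jt_j^{-1}+O(\delta^3),\qquad c_1=\tfrac12|H''(\tfrac12)|\,\|\phi\|_2^2.$$
Every cube has probability $1/k$. On cube $j$, the joint density $p(x)/2+(2y-1)\delta\phi_j(x)$ is affine in $t_j$.

Fix an integer $\ell>1/\epsilon$. Let $\nu_0$ and $\nu_1$ put mass $2^{-\ell}\binom{\ell+1}{i}$ at $\frac12+\frac{i}{\ell+1}$, for even and odd $i\in\{0,\dots,\ell+1\}$ respectively. A finite difference of order $\ell+1$ annihilates polynomials of degree at most $\ell$, but not $1/t$. The two laws thus have the same first $\ell$ moments and different means of $1/t$.

Draw the $t_j$ independently from $\nu_0$, or independently from $\nu_1$. The two resulting laws of $2n$ samples agree on the event that no cube contains more than $\ell$ points. The complementary event has probability at most $k(2n/k)^{\ell+1}\to0$. Yet $\theta/\delta^2$ converges in probability to different constants under the two priors. This contradicts (13).

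The three bounds together prove (3). ∎

### C. Proofs of Theorems 3 and 4

Given the learners, the $\Delta_j$ are i.i.d. with mean $D_n-\theta$. Let $\sigma^2$ be their variance. Then
$$\Lambda(\theta)=\frac{\sqrt m\,(\bar\Delta-\mathbb E\Delta_1)}{\hat\sigma}+\frac{\sqrt m\,D_n}{\hat\sigma}.\tag{14}$$

*Proof of Theorem 3.* Here $\rho^2\le\sigma^2\le C$, and the fourth moments are bounded. Hence $\hat\sigma/\sigma\to1$ in probability, and the first term of (14) is uniformly asymptotically standard normal. If $\mu<2\gamma^*(0)$, Theorem 1 with a small $\tau>0$ makes the second term $o_p(1)$. Conversely, $\Lambda(\theta)=O_p(1)$ forces $D_n=O_p(n^{-\mu/2})$, so $\mu\le2\gamma^*(0)$. ∎

*Proof of Theorem 4.* The coefficient of $Y$ in $\Delta_1$ is $\lambda+\xi t-H'(\hat g)$. By (9) and (10), with probability tending to one,
$$B^2\sigma^2\ge\int t^2dP+2\int\xi t\{\lambda-H'(\hat g)\}dP\ge cr.$$
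The $\Delta_j$ are bounded. The Berry–Esseen error and the standard deviation of $\hat\sigma^2/\sigma^2$ are therefore both at most $C/(\sigma\sqrt m)$, which tends to zero because $mr\to\infty$. The second term of (14) is $O_p(\sqrt{m/r}\,n^{-\gamma})=o_p(1)$. This proves normality.

Since $\theta\asymp\|f^*-g^*\|_2^2$, we have $\sigma^2\le C\|\hat f-\hat g\|_2^2=O_p(\theta+r)$. If $\theta\gg\sqrt{r/m}$, then $m\theta^2/(\theta+r)\to\infty$. Hence $\Lambda(0)=\Lambda(\theta)-\sqrt m\,\theta/\hat\sigma\to-\infty$ in probability.

For $m=n$, take $0<\tau<(4\beta-1)/(4\beta+1)$. Then $(1+\tau)/2<4\beta/(4\beta+1)\le\gamma^*(\tau)$, so a suitable $\gamma$ exists. The detection exponent $(1+\tau)/2$ approaches $4\beta/(4\beta+1)$ as $\tau$ increases to its bound.

Finally, if $\eta>4\beta/(4\beta+1)$, take $k\asymp n^\kappa$ with $4\beta/(4\beta+1)<2\beta\kappa<\eta$. The alternatives $P_\omega$, $\omega\in\{-1,1\}^k$, have $\theta\asymp\delta^2\gg n^{-\eta}$. By (12) with $2n$ samples, their mixture is asymptotically indistinguishable from the null $P_0$. ∎

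## References

[1] B. Dai, X. Shen, and W. Pan, "Significance tests of feature relevance for a black-box learner," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022, arXiv:2103.04985.

[2] B. D. Williamson, P. B. Gilbert, N. R. Simon, and M. Carone, "A general framework for inference on algorithm-agnostic variable importance," *J. Amer. Statist. Assoc.*, 2023.

[3] I. Verdinelli and L. Wasserman, "Decorrelated variable importance," *J. Mach. Learn. Res.*, 2024.

[4] J. Paillard, A. Reyero Lobo, D. A. Engemann, and B. Thirion, "Aggregate models, not explanations: Improving feature importance estimation," arXiv:2602.11760, 2026.

[5] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, 2020.

[6] D. J. Sutherland, "Conditional independence is not (quite) pointwise testable," arXiv:2609.24221, 2026.

[7] L. Zhang and L. Janson, "Floodgate: Inference for model-free variable importance," arXiv:2007.01283, 2020.

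[8] A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth, "The projected covariance measure for assumption-lean variable significance testing," *Ann. Statist.*, 2024.

[9] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Ann. Statist.*, 2006.

[10] W. K. Newey and J. Robins, "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138, 2018.

[11] S. McGrath and R. Mukherjee, "Nuisance function tuning and sample splitting for optimal doubly robust estimation," arXiv:2212.14857, 2022.

[12] A. McClean, S. Balakrishnan, E. H. Kennedy, and L. Wasserman, "Double cross-fit doubly robust estimators: Beyond series regression," arXiv:2403.15175, 2024.

[13] Yu. I. Ingster, "Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III," *Math. Methods Statist.*, 1993.

[14] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

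[15] P. Hall, "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *J. Multivariate Anal.*, 1984.

[16] A. Krogh and J. Vedelsby, "Neural network ensembles, cross validation, and active learning," *Adv. Neural Inf. Process. Syst.*, 1995.

[17] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, 1995.

[18] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$," *Adv. Neural Inf. Process. Syst.*, 2013.

[19] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, 1961.

[20] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[21] Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy, "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118, 2024.
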